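\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\M}{\mathcal M}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Eh}{\hat E}
\newcommand{\Ot}{\tilde O}
\newcommand{\ls}{\lesssim}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Sharp Threshold for Ramanujan Bigraphs with Prohibited Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how many edges can be prohibited at each vertex before it becomes impossible to construct a Ramanujan bigraph of specified degrees and size. For large degrees of bounded ratio, and every size above a fixed power of the degree, the answer is asymptotically the Ramanujan bound divided by the edge density. In particular, in this range every bipartite graph on $n+n$ vertices with minimum degree at least $(1-(2-\eps)/\sqrt d)n$ contains a spanning $d$-regular bipartite Ramanujan graph, and the constant $2$ is best possible. The graphs obtained are simple and meet the Ramanujan bound with no error term.
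\end{abstract}

\section{Introduction}

The edge set of a Ramanujan bigraph is a natural sampling pattern for matrix completion \cite{BJ,BV}. In applications some entries of the unknown matrix cannot be measured. This led Burnwal, Sinha and Vidyasagar \cite{BSV} to ask for a Ramanujan bigraph that avoids a given set of \textit{prohibited} edges. They perturb a known graph of degree $d$, which accommodates at most about $\sqrt d$ prohibited edges per vertex, and they leave open how far this can be improved.

We have two goals.
\begin{enumerate}
\item {\bf [The threshold]} We show that the true answer, with $n$ vertices on each side, is $(2-o(1))n/\sqrt d$, and we find the corresponding constant for unbalanced bigraphs. Nothing is assumed about the pattern of the prohibited edges. The degree can be a large constant or can grow like a small power of $n$.
\item {\bf [Rounding inside a given graph]} We show how to round a suitable fractional graph to a Ramanujan bigraph without leaving its support. The rounding is a random pairing process, biased for a short time against closing cycles of one particular length.
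\end{enumerate}

\subsection{Organization of paper}
Section \ref{sec:rev} reviews earlier work, and Section \ref{sec:main} states the theorem. The fractional graph is constructed in Section \ref{sec:frac}, which is where the sharp constant arises. Section \ref{sec:proc} describes the rounding process and Section \ref{sec:spec} analyzes its spectrum.

\section{Review of Ramanujan Bigraphs and Prohibited Edges}\label{sec:rev}

Let $B\in\{0,1\}^{n_r\times n_c}$ be the biadjacency matrix of a $(d_r,d_c)$-biregular graph, with second largest singular value $\sigma_2$. Write $J$ for an all-ones matrix, and put
\[
\mu=\sqrt{d_r-1}+\sqrt{d_c-1},\qquad \alpha=d_r/n_c=d_c/n_r .
\]

\begin{definition}
The graph is a \textbf{Ramanujan bigraph} if $\sigma_2\le\mu$. A set $\M\subseteq[n_r]\times[n_c]$ is \textbf{$p$-bounded} if it has at most $p$ elements in each row and each column.
\end{definition}

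Without prohibited edges, much is known. Following the arithmetic constructions \cite{LPS}, interlacing families gave Ramanujan bigraphs of all degrees \cite{MSS1}, regular bipartite Ramanujan multigraphs of all sizes \cite{MSS4}, and Ramanujan coverings of bipartite graphs with any number of sheets \cite{HPS}. For fixed degree and all large admissible sizes, simple regular Ramanujan graphs exist by \cite{HMY}. A deterministic construction for even sizes is given in \cite{OAI}.

These results do not say where the edges lie. The perturbation theorem of \cite{BSV} avoids a $p$-bounded set by starting from a graph with $2p\le\mu-\sigma_2$. For fixed degrees this forces $p=0$ at large sizes, by \cite{FL}. One can instead relabel a given graph by the swapping argument of Sauer and Spencer \cite{SS}, which reaches $p$ of order $n/d$. We know of no earlier result beyond that order.

Several ingredients of our proof have precedents. The matrix $H$ below is a form of the Ihara--Bass identity \cite{Bass}. Pairing half-edges one at a time, while averaging over the unpaired ones and following a resolvent, is the framework of \cite{OAI}. That is the closest work in method; it has no prohibited edges, and it removes the final spectral error by biased switches. Guiding a random construction by a fractional matching goes back to Cuckler and Kahn \cite{CK}, and our walk counts follow Broder and Shamir \cite{BS}. No result of these papers is needed below.

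\section{The Threshold for Prohibited Edges}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$, and for each $\eps\in(0,1)$ a number $d_0$, with the following property. Suppose that
\[
d_r\ge d_c\ge\max\{d_0,\eps d_r\},\qquad n_rd_r=n_cd_c,\qquad n_r\ge d_r^{C_0}.
\]
\begin{enumerate}
\item If $\alpha p\le(1-\eps)\mu$, then every $p$-bounded set $\M$ is avoided by a simple $(d_r,d_c)$-biregular Ramanujan bigraph on $n_r+n_c$ vertices.
\item If $\alpha p\ge\mu$, then no such bigraph avoids a $p\times p$ block.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $d$ be large in terms of $\eps$, and let $n\ge d^{C_0}$. Every bipartite graph on $n+n$ vertices with minimum degree at least $n-(2-\eps)n/\sqrt d$ contains a spanning $d$-regular bipartite Ramanujan graph. Minimum degree $n-\lceil 2n/\sqrt d\,\rceil$ does not suffice.
\end{corollary}

\begin{proof}[Proof of Part 2]
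Let $x,y$ be the indicator vectors of the sides of the block, with their means subtracted. If $B$ vanishes on the block, then $\alpha p^2=|x^\top By|\le\sigma_2\|x\|\|y\|$. Since $\|x\|\|y\|<p$, we get $\sigma_2>\alpha p\ge\mu$.
\end{proof}

The rest of the article proves Part 1. Put
\[
d=d_r,\qquad N=n_rd_r,\qquad q=\sqrt{(d_r-1)(d_c-1)} .
\]
We may take $p$ to be the real number $(1-\eps)\mu/\alpha$, so that $p/n_r$ and $p/n_c$ have order $d^{-1/2}$. Let $\eta$ be a small absolute constant and $C_0=1/\eta$, so that $d\le N^\eta$.

Constants in $O(\cdot)$ may depend on $\eps$ and $\eta$, and $o(1)$ refers to $d\to\infty$. We write $X\ls Y$, or $X=\Ot(Y)$, if $|X|\le N^{c\eta}Y$ for an absolute constant $c$. Only finitely many such $c$ occur, and $\eta$ is chosen so that each $c\eta$ is below $10^{-5}$. For large $d$, the quantities $d$, $\log N$ and $O(1)^{\log_qN}$ are all $\ls1$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_j$ are the operator, Frobenius and Schatten norms, and $|R|=(R^2)^{1/2}$.

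We use two standard martingale inequalities. The first is Freedman's \cite{Fr}: if a martingale starts at zero, has increments at most $b$ in absolute value, and has total conditional variance at most $v$, then
\begin{equation}\label{eq:freed}
\Pr(\max|M_j|\ge x)\le2\,(ev/bx)^{x/b}.
\end{equation}
In particular, if $b\ls y$ and $v\ls y^2$, then $\max|M_j|\ls y$ outside an event of probability $\exp(-N^\eta)$. The second is the supermartingale maximal inequality: if $Z_j\ge0$ and $\Ex[Z_{j+1}\mid\text{past}]\le(1+a_j)Z_j+b_j$ with constants $a_j,b_j\ge0$, then
\begin{equation}\label{eq:ville}
\Pr(\max Z_j\ge x)\le e^{\sum a_j}\Big(Z_0+\sum b_j\Big)/x .
\end{equation}

\section{A Fractional Ramanujan Bigraph}\label{sec:frac}

\subsection{Plans and Stability}

Give each row vertex $d_r$ \textbf{stubs} and each column vertex $d_c$ stubs. A pair of stubs on opposite sides is \textbf{allowed} if its pair of vertices is not in $\M$. A \textbf{plan} is an $N\times N$ doubly stochastic matrix supported on allowed pairs. Write $S(P)=\left[\begin{smallmatrix}0&P\\P^\top&0\end{smallmatrix}\right]$, and define
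\[
K=N^{0.68},\qquad h=\frac K{N+K},\qquad u_r=\sqrt{\frac{1-h}{d_r-1}},\qquad u=u_c=\sqrt{\frac{1-h}{d_c-1}} .
\]
On $\mathbb R^{2N}$, let $U=\diag(u_rI,u_cI)$, and let $\Pi$ average over the stubs of each vertex. Let $Q_{vv'}=U_{vv}$ if $v,v'$ are distinct stubs of the same vertex, and $Q_{vv'}=0$ otherwise. Then $Q^{-1}=(1-h)^{-1}U\Pi-U^{-1}(I-\Pi)$. For a plan $P$, put
\[
H(P)=Q^{-1}-h^2I-S(P-J/N).
\]

\begin{definition}
A matrix $H=H(P)-\Lambda$, where $\Lambda$ is nonnegative and diagonal, is \textbf{stable} if it has $n_r+n_c$ positive eigenvalues.
\end{definition}

On $\ker\Pi$, which has codimension $n_r+n_c$, the quadratic form of $H$ is at most $1-1/u$ on unit vectors. Hence a stable $H$ is invertible, and
\begin{equation}\label{eq:lower}
H^{-1}\succeq-2uI .
\end{equation}

\begin{lemma}\label{lem:ihara}
If $P$ is a permutation matrix and $H(P)-\Lambda$ is stable, then the graph defined by $P$ has $\sigma_2<\mu$.
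\end{lemma}

\begin{proof}
The matrix $Q^{-1}-h^2\Pi-S(P-J/N)$ dominates $H(P)-\Lambda$, so it has at least $n_r+n_c$ positive eigenvalues. Restrict to the invariant subspace of vectors with mean zero on each side. There it equals $C\Pi-(U^{-1}+S(P))$, where $C=\diag(c_rI,c_cI)$,
$c_r=d_r/(u_r(d_r-1))-h^2$, and likewise for $c_c$. It has at least as many positive eigenvalues as the rank of $\Pi$ on this subspace. Since $U^{-1}+S(P)\succ0$, it follows that
\[
\Pi(U^{-1}+S(P))^{-1}\Pi\succ C^{-1}
\]
on the range of $\Pi$. With $s=u_ru_c=(1-h)/q$ we have $(U^{-1}+S(P))^{-1}=(U-sS(P))/(1-s)$. Thus $x_r=u_r-(1-s)/c_r$ and its analogue $x_c$ are positive, and $s^2\sigma_2^2<d_rd_cx_rx_c$.

Without the term $h^2$ in $c_r$, the value of $x_r$ would be $u_r(1+s(d_r-1))/d_r\le2u/d_r$. That term lowers it by at least $h^2/(2d_r)$, hence by a fraction at least $h^2$. The same holds for $x_c$. Since $\mu^2\ge4q$,
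\[
\sigma_2^2<(1-h^2)^2\,\frac{(1+s(d_r-1))(1+s(d_c-1))}s=(1-h^2)^2\Big(\mu^2+\frac{qh^2}{1-h}\Big)\le\mu^2 .\qedhere
\]
\end{proof}

\subsection{Construction of a Stable Plan}

We first record a way to correct row and column sums.

\begin{lemma}\label{lem:solve}
Suppose $\mathcal A\subseteq[k]^2$ misses at most a fraction $\beta\le1/10$ of each row and column. To vectors $y,z$ with a common mean $\bar y$ one can assign, linearly, a matrix $C(y,z)$ supported on $\mathcal A$ with row sums $y$ and column sums $z$. On $\mathcal A$ it has the form
\[
kC_{ab}=y_a+z_b-\bar y+y'_a+z'_b,\qquad |y'_a+z'_b|\le13\beta\|(y,z)\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $(y_a+z_b-\bar y)/k$ on $\mathcal A$. The row and column sums are then wrong by at most $3\beta\|(y,z)\|_\infty$. Repeat with these errors and sum the geometric series.
\end{proof}

\begin{lemma}\label{lem:plan}
There are $\gamma=\gamma(\eps)>0$ and a plan $P_0$ such that $\gamma\le NP_0\le d^2$ on allowed pairs, $H(P_0)$ is stable, and $\|H(P_0)^{-1}\|\le d$.
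\end{lemma}

\begin{proof}
The idea is to aim each stub at the prohibited set of a random vertex on its own side. In this proof, constants in $O(\gamma)$ and $O(\sqrt\gamma)$ are absolute.

\textit{Labels.} Let $\M_i$ be the set of prohibited columns in row $i$. Call row $i$ heavy if $|\M_i|\ge\gamma p$. Define a random function $\lambda$ on the columns as follows. For each heavy $i$, with probability $(1-\gamma)|\M_i|/(pn_c)$, let $\lambda=n_c\mathbf 1_{\M_i}/|\M_i|$. These outcomes have total probability at most $1-\gamma$, and contribute at most $1$ to each $\Ex\lambda(j)$. In the remaining case let $\lambda$ be the fixed function that makes $\Ex\lambda(j)=1$ for all $j$. Every outcome has mean $1$ over the columns, and $0\le\lambda\le O(\sqrt d)$.

Give the row stubs independent copies $\lambda_a$, and let $\bar\lambda_i$ be their average at vertex $i$. Call $(i,j)$ bad if $|\bar\lambda_i(j)-1|>\gamma$. If more than $\gamma n_c$ pairs in row $i$ are bad, declare the whole row bad. Each $\bar\lambda_i(j)$ has variance $O(d^{-1/2})$, so each pair is bad with probability $o(1)$. For a stub $a$ at $i$, put $\chi_a(j)=1$ if $(i,j)$ is bad, and $\chi_a(j)=\lambda_a(j)/\bar\lambda_i(j)$ otherwise. Then $\chi_a(j)$ averages to exactly $1$ over the stubs of a vertex, and to at most $1+3\gamma$ over $j$.

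Fix an outcome such that
\begin{equation}\label{eq:labels}
\max_j\frac1N\sum_a|\chi_a(j)-\lambda_a(j)|\le2\gamma,\qquad
\frac1{n_c}\Big\|\frac1N\sum_a\lambda_a\lambda_a^\top-\Ex\lambda\lambda^\top\Big\|_F\le\gamma .
\end{equation}
Both hold with probability $1-o(1)$, the first by Hoeffding's inequality over the vertices and the second by Chebyshev's. Construct functions $\chi_b(i)$ for the column stubs in the same way.

\textit{The plan.} On an allowed pair, with $a$ at $i$ and $b$ at $j$, put weight $(1-10\gamma)\chi_a(j)\chi_b(i)/N$. The row and column sums fall short of $1$ by amounts $y_a,z_b\in[7\gamma,1]$, whose average at every vertex is $10\gamma+O(u)$. Add $C(y,z)$ from Lemma \ref{lem:solve}, and call the result $P_0$. It is a plan with the stated entry bounds. The average of $NP_0$ over the stubs of an allowed pair $(i,j)$ has the form $1+s_i+s'_j$, with $s_i+s'_j=O(u)$.

Let $M$ be the indicator matrix of $\M$ divided by $p$, so that $\|M\|\le1$. Let $\Phi=(\Phi_r,\Phi_c)$ lie in the range of $\Pi$ and have mean zero on each side. Identify it isometrically with $(x,y)\in\mathbb R^{n_r}\times\mathbb R^{n_c}$. Since $\sum_{ij}x_i(1+s_i+s'_j)y_j=0$, we have
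\begin{equation}\label{eq:mean}
\Phi_r^\top P_0\Phi_c=-\frac p{\sqrt{n_rn_c}}\,x^\top My+O(u^2)\|x\|\|y\|,\qquad \frac p{\sqrt{n_rn_c}}\le(1-\eps/2)(u_r+u_c).
\end{equation}

Next let $\kappa_a(j)$ be the average of $NP_0(a,b)$ over the stubs $b$ at $j$. Then $\|P_0\Phi_c\|^2=(Nn_c)^{-1}\sum_a(\kappa_a^\top y)^2$. Both $\kappa_a(j)$ and $\chi_a(j)$ average to $1$ over $a$, and $\kappa_a(j)\ge(1-10\gamma)\chi_a(j)$ on allowed pairs. By \eqref{eq:labels}, $|\kappa_a(j)-\lambda_a(j)|$ therefore averages to $O(\gamma)$ over $a$. It averages to at most $2$ over $j$. The Schur test and \eqref{eq:labels} give
\begin{equation}\label{eq:capture}
\|P_0\Phi_c\|^2\ge(1-\gamma)\sum_{i\text{ heavy}}\frac p{|\M_i|}(My)_i^2-O(\sqrt\gamma)\|y\|^2\ge\|My\|^2-O(\sqrt\gamma)\|y\|^2 .
\end{equation}
Here the rows that are not heavy contribute at most $\gamma\|y\|^2$ to $\|My\|^2$, by Cauchy--Schwarz. The transposed inequality holds too.

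\textit{Stability.} Put $S_0=S(P_0-J/N)$ and $\Psi=-U(I-\Pi)S_0\Phi$. By \eqref{eq:mean}, $\|\Pi S_0\Phi\|=O(u)\|\Phi\|$. Expanding, and using \eqref{eq:mean} and \eqref{eq:capture},
\begin{align*}
(\Phi+\Psi)^\top H(P_0)(\Phi+\Psi)&\ge\Phi^\top U\Phi+\|U^{1/2}S_0\Phi\|^2-\Phi^\top S_0\Phi-O(u^2)\|\Phi\|^2\\
&\ge u_r(\|x\|^2+\|My\|^2)+u_c(\|y\|^2+\|M^\top x\|^2)\\
&\quad-(2-\eps)(u_r+u_c)|x^\top My|-O(\sqrt\gamma)u\|\Phi\|^2 .
\end{align*}
Each of the two sums of squares is at least $2|x^\top My|$. For small $\gamma$ the total is thus at least $(\eps/4)u_r\|\Phi\|^2$. The two vectors that are constant on one side and zero on the other are eigenvectors, with eigenvalue at least $u_r/2$. So $H(P_0)$ has $n_r+n_c$ eigenvalues of size at least $\eps u_r/8\ge1/d$, all positive.
\end{proof}

\section{The Rounding Process}\label{sec:proc}

\subsection{Description of the Process}

Put $\tau=q^{-0.02}$ and $N_1=\lfloor\tau N\rfloor$. Let $g$ be the largest odd integer with $q^g\le N^{0.8}$, and $\ell$ the largest integer with $q^\ell\le N^{0.9}$.

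We start from $P_0$ and pair two stubs at each step. When $k$ stubs remain \textbf{free} on each side, the plan consists of the pairs already made and a doubly stochastic $k\times k$ block $E$. The first $2N_1$ steps are \textbf{early}, and steps $N_1+1,\dots,2N_1$ are \textbf{biased}.

Let $\Theta$ be the set of free pairs whose vertices are already adjacent. In a biased step, add to $\Theta$ all free pairs whose vertices were joined by a path of length $g$ after step $N_1$. Set $L=N^{0.8}$ in biased steps and $L=1$ otherwise, so that $\Theta$ has $\Ot(L)$ elements in each row and column. A step has two parts.
\begin{enumerate}
\item Delete the entries of $E$ on $\Theta$, and restore the sums by Lemma \ref{lem:solve}, using allowed pairs outside $\Theta$. Call the result $\Eh$. Choose the pair $(a,b)$ with probability $\Eh_{ab}/k$. Each of $a$ and $b$ is uniformly distributed.
\item Put $y_v=(kE_{vb}-1)/(k-1)$ and $z_v=(kE_{av}-1)/(k-1)$. Delete row $a$ and column $b$ from $\frac k{k-1}E+C(y,z)$. Restore the sums once more by Lemma \ref{lem:solve}. The result is the new block.
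\end{enumerate}
Let $\Delta$ denote the change in the plan, and put $D=\Eh-E$. When $E$, $\Eh$ and $D$ act on vectors indexed by all $2k$ free stubs, they stand for $S(E)$, $S(\Eh)$ and $S(D)$. Put
\[
\xi=e_a-Ee_b,\qquad \zeta=e_b-Ee_a,\qquad w_v(v')=N\,S(P_0)_{vv'} .
\]

\begin{lemma}\label{lem:reg}
Outside an event of probability $\exp(-N^{\eta/2})$, the process is defined until $k=\lceil N^{0.2}\rceil$, no stub has more than $k/20$ prohibited free partners, and
\begin{equation}\label{eq:flat}
kE_{vv'}=w_v(v')+\Ot(k^{-1/2}).
\end{equation}
As long as these properties hold, we have $\Eh\ls1/k$ entrywise, each row of $D$ has absolute sum $\Ot(L/k)$ and Euclidean norm $\Ot(\sqrt L/k)$, and
\begin{equation}\label{eq:Delta}
\Delta=\xi\zeta^\top+\Delta_1,\qquad \|\Delta_1\|_F\ls1/k,\qquad \|\Ex\Delta-D/k\|_F\ls1/k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Run the process while $|kE_{vv'}-w_v(v')|\le\gamma/2$ and the bound $k/20$ holds. The correction in part 1 has entries $\Ot(L/k^2)$, which gives $\Eh\ge0$ and the claims about $D$. In part 2, the matrix $C(y,z)$ has entries $\Ot(k^{-2})$, and has mean zero because $y$ and $z$ do. The last correction has entries $\Ot(k^{-3})$. Thus $\Delta_1$ has entries $\Ot(k^{-2})$, except for one entry $\Ot(1/k)$ at $(a,b)$. Moreover,
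\[
\Ex\Delta_{vv'}=\frac{\Eh_{vv'}}k-E_{vv'}+\Big(1-\frac2k+\frac{\Eh_{vv'}}k\Big)\frac{kE_{vv'}}{k-1}+\Ot(k^{-3})=\frac{D_{vv'}}k+\Ot(k^{-3}).
\]
The quantity $kE_{vv'}$, frozen when $v$ or $v'$ is paired, has increments $\Ot(1/k)$ and drift $\Ot(k^{-2})$. The fraction of free partners prohibited to a given stub is a martingale with increments $O(1/k)$, and is initially $o(1)$. Apply \eqref{eq:freed} to both.
\end{proof}

We stop the process if the conclusion of Lemma \ref{lem:reg} fails. This event is negligible in all the estimates below.

When $k=\lceil N^{0.2}\rceil$, complete the pairing so as to minimize the number of new pairs that are prohibited or parallel to another pair. This number is zero. Indeed, an offending pair $(a,b)$ and another new pair $(a',b')$ can be replaced by $(a,b'),(a',b)$, and this is an improvement for all but $k/10+O(d^2)$ choices of $(a',b')$. So the output is a simple biregular graph that avoids $\M$.

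\subsection{Counting Paths}

Let $S_1$ be the symmetric matrix of the pairs made so far, and put $W_j=Q(S_1Q)^j$. The entries of $W_j$ are weighted counts of nonbacktracking walks of length $j$.

Mark two stubs at every vertex in advance. A \textbf{link} is a path of length $g$, present after step $N_1$, whose end vertices form an allowed pair and whose four marked end stubs are still free after step $2N_1$.

\begin{lemma}\label{lem:paths}
With probability bounded below in terms of $\eps$, the following hold.
\begin{enumerate}
\item In all biased steps, $|\Theta|\ls N^{1.784}$.
\item In all early steps, $\|W_\ell\|_F$ and all $\|W_iW_{\ell-i}\|_F$ are $\ls N^{0.491}$.
\item For every stub $v$, there are $\gtrsim N^{1.784}$ links whose end on the side opposite to $v$ is allowed with $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F$ be a set of at most $2\log N$ disjoint pairs. Prescribe for each $e\in\mathcal F$ an early step, at which $k=k_e$. At that step $e$ is chosen with probability at most $(1+\Ot(N^{-0.2}))NP_0(e)/k_e^2$. At any other step, $j\ls1$ given free stubs are all missed with probability $1-j/k+\Ot(k^{-2})$. The latter factors multiply to $(1+o(1))\prod_e(k_e/N)^2$. Summing over the prescribed steps,
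\begin{equation}\label{eq:spread}
\Pr(\mathcal F\text{ is made by step }iN_1)\le(1+o(1))\prod_{e\in\mathcal F}i\tau P_0(e),\qquad i=1,2 .
\end{equation}
If $i=1$ and $\mathcal F$ is a path, the matching lower bound holds. Indeed, avoiding pairs parallel to those of $\mathcal F$ costs $\Ot(k^{-2})$ per step and keeps $\mathcal F$ out of $\Theta$. Keeping four further stubs free through step $2N_1$ costs a factor $1-o(1)$.

Recall that $P_0$ is doubly stochastic with entries $\Ot(1/N)$. For $j\le2\ell$, the expected number of copies of a given tree with $j$ edges is therefore $\ls N(\tau q)^j$. The expected number of walks of length $j$ whose edges contain a cycle is $\ls q^j$, because some new edge must land on a vertex already visited.

Part 1 now follows from Markov's inequality, as $(\tau q)^g\ls N^{0.784}$. Each squared norm in Part 2 is $\ls q^{-\ell}$ times the number of closed walks of length $2\ell$, after step $2N_1$, that backtrack in at most four places. Such a walk either contains a cycle, or covers a tree with at most $\ell$ edges and four leaves. The second case has $\ell^{O(1)}$ patterns. So the expectation is $\ls N\tau^\ell+q^\ell\ls N^{0.982}$. Parts 1 and 2 thus hold with probability $1-o(1)$.

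Let $Z$ count all links, let $Z_i$ count those ending at vertex $i$, and put $\bar Z=N\tau^gq^{g-1}\gtrsim N^{1.784}$. Since $NP_0\ge\gamma$ on allowed pairs, the last edge of a path has weight at least $\gamma/2$ of suitable endpoints. Hence $\Ex Z\ge\gamma\bar Z/4$.

Consider pairs of paths with a common end on a side with $n$ vertices. By \eqref{eq:spread}, those that share $j$ initial edges and then stay apart have expected number $O((\tau d_c/2)^{-j}\bar Z^2/n)$. Those that form a cycle have expected number $\ls q^{2g}$, which is negligible. So $\Ex\sum_iZ_i^2=O(\bar Z^2/n)$ and $\Ex Z^2=O(\bar Z^2)$. By the Paley--Zygmund and Markov inequalities, with probability bounded below we have $Z\ge\gamma\bar Z/8$ and $\sum_iZ_i^2=O(\bar Z^2/n)$ on both sides. The vertices prohibited to $v$ form a fraction $o(1)$ of their side. By Cauchy--Schwarz they carry only $o(\bar Z)$ links.
\end{proof}

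\section{Analysis of the Spectrum}\label{sec:spec}

\subsection{The Quantities to be Tracked}

We follow a matrix $H$, initially $H(P_0)$, until $k=\lceil N^{0.36}\rceil$. Let $G=H^{-1}$, and let $R$ be its principal submatrix on the free stubs. For free $v$ put
\[
\delta_v=R_{vv},\qquad f_v=\|Re_v\|^2,\qquad m=\Eh\delta .
\]
Write $m^+$ and $m^-$ for the positive and negative parts of $m$. At each step we replace $H$ by
\[
H-X,\qquad X=S(\Delta)+\diag(m^-)/k .
\]
Thus $H$ always has the form $H(P)-\Lambda$. The diagonal term does not influence the process. Its purpose is to cancel the negative part of a drift.

Define
\[
\phi=\frac k{k+K},\qquad\psi=1-\phi,\qquad r=N^{0.335}\phi,\qquad\theta=N^{-0.34}.
\]
The following relations hold for $N^{0.36}\le k\le N$, and are used without further mention:
\begin{gather*}
r^2/k=N^{-0.01}\phi\psi,\qquad r/k=N^{-0.345}\psi,\qquad \theta r\le N^{-0.005},\\
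\sqrt{\phi/k}\le\theta,\qquad r\ge N^{0.015}/2,\qquad k\phi\le4N^{-0.005}r^3 .
\end{gather*}
A \textbf{weight} is one of the functions $w_v$ or $w_vw_{v'}$, where $v,v'$ are any stubs. We regard a weight as a diagonal matrix supported on the currently free stubs. Put
\[
A_w=\frac{\tr(wR)}k,\qquad \beta_v=\frac{\tr(Rw_vR)}{k\phi}.
\]
Let $\nu$ be the least even integer above $2/\eta$. The conditions to be maintained are these:
\begin{enumerate}
\item[(I1)] $H$ is stable, and $|\delta_v|\le u$ for all free $v$.
\item[(I2)] $\|\delta\|^2\le r$.
\item[(I3)] $\|R\|_3\le r$.
\item[(I4)] $\beta_v\le1+N^{-0.002}$ for all $v$.
\item[(I5)] $|A_w|\le\theta$ for all weights $w$.
\end{enumerate}
Until the end of the early steps we also require:
\begin{enumerate}
\item[(I6)] $\|G\|_\nu\le N^{2\eta}$, and $\tr(Gw_vG)\le2k$ for all $v$.
\item[(I7)] $\sum_v|f_v-1|\le N^{0.85}$, $\|\delta\|^2\le N^{0.09}$, and $A_{w_v}\le N^{-0.55}$ for all $v$.
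\end{enumerate}

\begin{theorem}\label{thm:track}
The probability that the event of Lemma \ref{lem:paths} occurs and one of these conditions fails is $o(1)$.
\end{theorem}

The conditions hold initially, with room to spare. To see this, let $G_0=(Q^{-1}-S_0)^{-1}$, where $S_0=S(P_0-J/N)$. Then $\|G-G_0\|\ls h^2$, and $G_0-Q=QS_0Q+QS_0G_0S_0Q$ has entries $\Ot(1/N)$. So at the start
\begin{equation}\label{eq:init}
\delta_v=\Ot(h^2),\qquad f_v=1-h+\Ot(h^2),\qquad h^2\le N^{-0.64}.
\end{equation}
To prove Theorem \ref{thm:track}, we stop at the first state where a condition fails and show that each condition still holds there. One-step expectations are conditional on the current state, which satisfies all the conditions.

\subsection{The Effect of One Step}

By \eqref{eq:lower}, $|R|\preceq R+4uI$, so $|R|_{vv}\le5u$. Together with (I3), and with (I4) averaged over $v$, this gives
\[
|R_{vv'}|\le5u,\qquad f_v\le r,\qquad\sum f_v^2\le r^3,\qquad\sum f_v\le3k\phi .
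\]
For the third bound we used $f_v^2\le|R|_{vv}(|R|^3)_{vv}$. By \eqref{eq:flat},
\begin{equation}\label{eq:m}
m_v=A_{w_v}+(D\delta)_v+\Ot(\sqrt r/k),\qquad(\Eh f)_v=\phi\beta_v+(Df)_v+\Ot(\phi/\sqrt k).
\end{equation}
Here $(D\delta)_v\ls\sqrt{Lr}/k\ls\theta$. Also $(Df)_v\ls r/k$ in unbiased steps, and $(Df)_v\ls N^{-0.2}$ in biased ones by (I6). Hence $m_v\ls\theta$ and $(\Eh f)_v\le\phi+\Ot(N^{-0.002})$.

Put $t_v=|\delta_v|+\sqrt{f_v/k}+r/k$ and $F_v=f_v+r^2/k$. Put also $t=t_a+t_b+|R_{ab}|$ and $F=F_a+F_b$. Write $\rms Z=(\Ex Z^2)^{1/2}$, and write $\rms Z_a$ for the same quantity conditional on $a$. Since $\Eh\ls1/k$, upper bounds on moments may be computed as if $a$ and $b$ were independent. For example,
\begin{equation}\label{eq:mom}
\rms t\ls\sqrt{r/k},\quad\Ex F\ls\phi,\quad\rms F\ls\sqrt{r^3/k},\quad\rms{t_bF_a}\ls r^2/k,\quad\Ex\,tF\ls r^2/k .
\end{equation}
For symmetric $W$, determined by the current state, write $W_{\xi\zeta}=\xi^\top W\zeta$. Expanding $\xi,\zeta$ and using $\|Ee_v\|\ls k^{-1/2}$, we obtain
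\begin{gather}
\rms{W_{\xi\xi}-W_{aa}}_b\ls\frac{\|W\|}k,\qquad
\rms{W_{\xi\zeta}}\ls\frac{\|W\|_F}k,\qquad
\rms{W_{\xi\zeta}}_a\ls\frac{\max_v\|We_v\|}{\sqrt k}+\frac{\|W\|}k,\label{eq:W}\\
\Ex[W_{\xi\xi}\mid b]=\sum_v\Eh_{vb}W_{vv}-(\Eh W\Eh)_{bb}+(DWD)_{bb}.\label{eq:cond}
\end{gather}
Every statement has a mirror image with $(a,\xi)$ and $(b,\zeta)$ exchanged.

Write $X=\xi\zeta^\top+\zeta\xi^\top+X_2$, where $\|X_2\|\ls1/k$, and let $V=[\xi,\zeta]$. The entries of $V^\top RV$ are $O(u)$. So $H$ stays invertible while the rank-two part of $X$ is gradually subtracted. By the Woodbury formula, $R$ becomes $R_1=R+Y_1$, where
\[
Y_1=R\Xi_0R,\qquad\Xi_0=V\Gamma V^\top,\qquad
\Gamma=\frac1{(1-R_{\xi\zeta})^2-R_{\xi\xi}R_{\zeta\zeta}}\begin{bmatrix}R_{\zeta\zeta}&1-R_{\xi\zeta}\\1-R_{\xi\zeta}&R_{\xi\xi}\end{bmatrix}.
\]
We have $\Gamma_{11}\ls t_b$, $\Gamma_{12}-1\ls|R_{\xi\zeta}|+t_at_b$ and $\|R\xi\|^2\ls F_a$. Therefore
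\[
\|Y_1\|_F\ls\sqrt{F_aF_b}+t_bF_a+t_aF_b\ls r .
\]
It follows that $\|R_1\|\|X_2\|\ls r/k$, so invertibility also persists while $X_2$ is subtracted. Thus \textit{the new $H$ is stable}.

Put $X_2'=X_2(I-R_1X_2)^{-1}$ and $Y_2=R_1X_2'R_1$. The new inverse is $G+G\Xi G$, where
\[
\Xi=\Xi_0+(I+\Xi_0R)X_2'(I+R\Xi_0).
\]
The new $R$ is obtained by deleting $a$ and $b$ from $R'=R+Y$, where $Y=R\Xi R=Y_1+Y_2$. By \eqref{eq:mom} and H\"older's inequality for Schatten norms,
\begin{equation}\label{eq:Y}
\rms{\|Y_1\|_F}\ls\phi,\qquad\rms{\|Y_1\|_F^2}\ls r^3/k,\qquad\|Y_2\|_F\ls r^2/k .
\end{equation}
For the deleted stubs, note that $\xi^\top Re_a\ls t_a$ and $\rms{\zeta^\top Re_a}_a\ls\sqrt{r/k}$. Hence
\begin{equation}\label{eq:Ya}
Ye_a=c_1R\xi+c_2R\zeta+Y_2e_a,\qquad\rms{c_1}_a\ls\sqrt{r/k},\quad c_2\ls t_a,\quad\|Y_2e_a\|\ls\sqrt F\,r/k .
\end{equation}
The same expansion gives $\|Ye_a\|\ls t\sqrt F$, $\rms{Y_{aa}}\ls r/k$, and $R'_{aa},R'_{ab}\ls t$.

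\begin{lemma}\label{lem:step}
For symmetric $W$,
\begin{equation}\label{eq:lin}
\Ex\tr(\Xi W)=\frac1k\sum_vm_v^+W_{vv}+\frac{\tr(DW)}k+\Ot\Big(\frac{\theta\|W\|_F}k+\frac{r\|W\|_1}{k^2}\Big).
\end{equation}
If $W=RZR$ with $Z\succeq0$, then
\begin{equation}\label{eq:quad}
\Ex\tr(Y_1ZY_1)\le\frac1k\sum_vW_{vv}(\Eh f)_v+\Ot\Big(\frac{r^2\tr W+L\|W\|}{k^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\tr(\Xi W)=\tr(XW)+2(\Gamma_{12}-1)W_{\xi\zeta}+\Gamma_{11}W_{\xi\xi}+\Gamma_{22}W_{\zeta\zeta}+\tr((\Xi-\Xi_0-X_2)W).
\]
By \eqref{eq:Delta}, the first term has mean $(\tr(DW)+\sum m_v^-W_{vv})/k$, up to the stated error. By \eqref{eq:W} with $W=R$, and the inequality $\Gamma_{11}-R_{\zeta\zeta}\ls t_b(|R_{\xi\zeta}|+t_at_b)$,
\[
\rms{\Gamma_{12}-1}\ls\theta,\qquad\rms{\Gamma_{11}-\delta_b}\ls\theta,\qquad\Ex[\,|\Gamma_{11}-\delta_b|\mid a]\ls r/k .
\]
So the second term is within the error. So is $(\Gamma_{11}-\delta_b)W_{\xi\xi}$, on splitting $W_{\xi\xi}$ into $W_{aa}$ and the rest.

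By \eqref{eq:cond}, the mean of $\delta_bW_{\xi\xi}+\delta_aW_{\zeta\zeta}$ is
\[
\frac1k\sum m_vW_{vv}-\frac1k\tr(WE\diag(\delta)E)+\Ot(\sqrt{Lr}\,\|W\|/k^2).
\]
The entries of $E\diag(\delta)E$ are $\Ot(\theta/k)$, by \eqref{eq:flat} and (I5) for the product weights. Thus the last two terms are within the error, and $m+m^-=m^+$.

Finally, $\Xi-\Xi_0-X_2$ consists of $X_2'-X_2$, of $\Xi_0RX_2'$ and its transpose, and of $\Xi_0RX_2'R\Xi_0$. Their pairings with $W$ are $\ls r\|W\|_1/k^2$, $\|WV\|_F\sqrt F/k$ and $\|V^\top WV\|r/k$, respectively. Since $\rms{\|WV\|_F}\ls\|W\|_F/\sqrt k$ and $\Ex\|V^\top WV\|\ls\|W\|_1/k$, this proves \eqref{eq:lin}.

For \eqref{eq:quad}, write $\tr(Y_1ZY_1)=\tr(\Omega V^\top WV)$ with $\Omega=\Gamma V^\top R^2V\Gamma$. By \eqref{eq:mom} and \eqref{eq:W}, $\rms{\Omega_{12}}\ls r^2/k$. So the off-diagonal terms are within the error. Next,
\[
\Omega_{11}=\Gamma_{12}^2(R^2)_{\zeta\zeta}+2\Gamma_{11}\Gamma_{12}(R^2)_{\xi\zeta}+\Gamma_{11}^2(R^2)_{\xi\xi}.
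\]
Conditionally on $a$, the root mean squares of $\Gamma_{12}-1$ and $\Gamma_{11}$ are $\ls\sqrt{r/k}$. Those of $(R^2)_{\zeta\zeta}$ and $(R^2)_{\xi\zeta}$ are $\ls\sqrt{r^3/k}$, and that of $(R^2)_{\zeta\zeta}-f_b$ is $\ls r^2/k$. Also $(R^2)_{\xi\xi}\ls r$. Hence $\Ex[\,|\Omega_{11}-f_b|\mid a]\ls r^2/k$. As $0\le W_{\xi\xi}\ls W_{aa}+\|W\|/k$, we may replace $\Omega_{11}$ by $f_b$. Now apply \eqref{eq:cond} and discard its nonpositive middle term. The term $\Omega_{22}W_{\zeta\zeta}$ is the mirror image.
\end{proof}

We often need only the following consequence of \eqref{eq:lin}:
\begin{equation}\label{eq:crude}
k\,\Ex\tr(\Xi W)\ls\theta\|W\|_1+\mathbf 1_{\rm biased}\min\{N^{-0.2}\|W\|_1,\;N^{-0.1}\|W\|_F\}.
\end{equation}
Recall that $\|G\|\ls1$ in all early steps, including the biased ones.

We also need a form of Gronwall's inequality. For nonnegative $z_k$,
\begin{equation}\label{eq:gron}
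z_k\le y\psi(k)+(1+3N^{-0.002})\sum_{j>k}\frac{z_j}{j+K}\ \text{ for all }k\quad\Longrightarrow\quad z_k\ls y\psi(k).
\end{equation}
Indeed, the amplification from time $j$ to time $k$ is $O((j+K)/(k+K))=O(\psi(k)/\psi(j))$.

\subsection{Verification of (I1)--(I4)}

\textbf{Condition (I1):} Stability was shown above. For free $v$ we have $|(R\xi)_v|\le|R_{va}|+\Ot(\sqrt{f_v/k})$, and $(Y_2)_{vv}\ls\|R_1e_v\|^2/k\ls r/k$. Therefore $Y_{vv}=O(u^2)$ and $\rms{Y_{vv}}\ls r/k$. By \eqref{eq:crude}, $\Ex Y_{vv}\ls N^{-0.005}/k$. So the total drift of $\delta_v$ is $o(u)$, and its total variance is $\ls N^{-0.01}$. By \eqref{eq:freed}, its martingale part reaches $u/2$ with probability at most $N^{-c/u}$, for some constant $c>0$. For large $d$ we can sum this over $v$.

\medskip\noindent
\textbf{Condition (I2):} We first bound $\Ex\sum_vY_{vv}^2$. The term with $\Gamma_{12}$ contributes $\Ot(\sum f_v^2/k^2)$. The term with $\Gamma_{11}$ contributes
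\[
O(u^2)\,\Ex R_{\zeta\zeta}^2\|R\xi\|^2\le O(u^2)\,\Ex\delta_b^2(f_a+1)+\Ot(1/k)\le O(u^2)\|\delta\|^2/k+\Ot(1/k),
\]
because $\Eh f\le2$. Since $(Y_2)_{vv}\ls(f_v+\|Y_1e_v\|^2)/k$ and $\Ex\|Y_1\|_F^4\ls r^2\le k$, the matrix $Y_2$ contributes $\Ot(\sum f_v^2/k^2+1/k)$. After deleting $a$ and $b$, we get
\begin{equation}\label{eq:V}
\begin{split}
\Ex\|\delta^{\rm new}\|^2\le{}&\Big(1-\frac{1-O(u^2)}k\Big)\|\delta\|^2+2\,\Ex\tr(\Xi R\diag(\delta)R)\\
&+\Ot\Big((r/k)^{3/2}+\frac1k+\frac{\sum f_v^2}{k^2}\Big).
\end{split}
\end{equation}
Now $\|R\diag(\delta)R\|_1\le\sum|\delta_v|f_v\le r^2$. By \eqref{eq:crude}, all terms after the first are $\ls N^{-0.005}r/k$. Since $(1-1/k)r(k)\le r(k-1)$, we can apply \eqref{eq:ville} to $\|\delta\|^2/r$, with $e^{\sum a_j}=N^{O(u^2)}\ls1$. The failure probability is $\ls N^{-0.005}$.

\medskip\noindent
\textbf{Condition (I3):} Call a term negligible if its mean is $\ls N^{-0.002}r^3/k$. We have
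\[
\tr R'^3=\tr R^3+3\tr(\Xi R^4)+3\tr(RY^2)+\tr Y^3 .
\]
The second term is negligible by \eqref{eq:crude}. In the last two terms, replacing $Y$ by $Y_1$ makes a negligible change, by \eqref{eq:Y} and $\Ex\|RY_1\|_F\ls r^2/\sqrt k$. As $Y_1$ has rank at most two, $|\tr Y_1^3|\le2|\tr Y_1|\|Y_1\|_F^2$. This is negligible because $\rms{\tr Y_1}\ls r^2/k$. By \eqref{eq:quad} with $Z=|R|$, the mean of $\tr(RY_1^2)$ is at most $\phi\|R\|_3^3/k$ plus a negligible term.

Deleting $a$ and $b$ changes the trace of the cube by $-3(R'^3)_{aa}-3(R'^3)_{bb}+\Ot(tF+t^2)$. Here
\[
(R'^3)_{aa}=(R'e_a)^\top Y(R'e_a)+(Re_a+Ye_a)^\top R(Re_a+Ye_a).
\]
The first term is $\ls F\|Y\|$, with mean $\ls\phi\sqrt{r^3/k}$, so it is negligible. By \eqref{eq:Ya},
\[
\Ex(Ye_a)^\top|R|(Ye_a)\ls(r/k)(r^3/k).
\]
By Cauchy--Schwarz, the second term therefore differs negligibly from $(R^3)_{aa}$.

Finally, \eqref{eq:lower} gives $0\le\|R\|_3^3-\tr R^3\le4u\|R\|_F^2\ls N^{-0.005}r^3$. This also holds after the step, since $\|Y\|_F\ls r\le\sqrt{k\phi}$. Altogether,
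\[
\Ex\tr(R^{\rm new})^3\le(1-3\psi/k)\tr R^3+\Ot(N^{-0.002}r^3/k).
\]
The quantity $r^3$ changes by the factor $1-3\psi/k+O(k^{-2})$. So \eqref{eq:ville} applies to the nonnegative process $r^{-3}\tr R^3+N^{-0.004}$, which starts at $o(1)$. It stays below $1/2$ with probability $1-o(1)$, and (I3) follows.

\medskip\noindent
\textbf{Condition (I4):} Fix $w=w_v$, and let $T=\tr(RwR)$. The increment of $T$ is
\[
2\tr(\Xi RwR^2)+\tr(YwY)-\sum_{x\in\{a,b\}}\big(w(x)f_x+(RwR)_{xx}\big)+\Ot(tF+t^2).
\]
Apply \eqref{eq:crude} to the symmetric part of $RwR^2$, and use \eqref{eq:quad} and \eqref{eq:Y}. This gives
\[
\Ex T^{\rm new}\le(1-2/k)T+\frac1k\sum_x(RwR)_{xx}(\Eh f)_x+\Ot(N^{-0.01}\phi\psi).
\]
By \eqref{eq:m}, we may replace $(\Eh f)_x$ by $\phi\beta_x$ within the same error. In biased steps this uses $Df=D(f-\mathbf 1)$ and (I7), which bound the contribution of $Df$ by $\Ot(N^{-0.35})$.

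The normalization $k\phi$ changes by the factor $1-(2-\phi)/k+O(k^{-2})$. With $z=\max_x(\beta_x-1)^+$, the drift of $\beta_v$ is thus at most
\[
(1+3N^{-0.002})\frac z{k+K}+\Ot(N^{-0.01}\psi/k).
\]
The increment of $T$ is $\ls r^2$. Its root mean square is $\ls r^3/k+\sqrt{r^3/k}\ls r^2/\sqrt k$, by \eqref{eq:mom}, \eqref{eq:W}, \eqref{eq:Y} and $(RwR^2)_{\xi\xi}\ls rF_a$. By \eqref{eq:freed}, the martingale part of $\beta_v$ is $\ls r^2/(k\phi)=N^{-0.01}\psi$, for all $v$ and $k$. Now \eqref{eq:init} and \eqref{eq:gron} give $z\ls N^{-0.01}\psi$, which proves (I4).

\subsection{Verification of (I6) and (I7)}

In this subsection all steps are early, so $\|G\|\ls1$ and $k\ge N/2$. With $X_0=e_ae_b^\top+e_be_a^\top$, we have
\begin{equation}\label{eq:X0}
\|\Xi-X_0\|_F\ls t+k^{-1/2},\qquad\rms{t+k^{-1/2}}\ls N^{-0.33}.
\end{equation}

\noindent
\textbf{Condition (I6):} Let $w=w_v$. Deleting stubs can only decrease $\tr(GwG)$. Before deletion its increment is $\ls1$, and by \eqref{eq:crude} and \eqref{eq:X0} the mean increment is
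\[
\Ex\big[(RwR)_{aa}\|Ge_b\|^2+(RwR)_{bb}\|Ge_a\|^2\big]+o(1)\le3 .
\]
The last inequality uses (I4), (I6) and \eqref{eq:flat}. So \eqref{eq:freed} gives $\tr(GwG)\le(1+6\tau+o(1))N<2k$.

Next consider $\tr G^\nu$. The linear part of its increment has mean $o(\tr G^\nu/k)$, by \eqref{eq:crude}. The remainder
\[
\mathcal B(Z)=\tr(G+Z)^\nu-\tr G^\nu-\nu\tr(G^{\nu-1}Z)
\]
is convex in $Z$. Split $G\Xi G$ into four pieces: those with coefficients $\Gamma_{12}$, $\Gamma_{11}$, $\Gamma_{22}$, and the one containing $X_2'$. It suffices to bound $\mathcal B(4Z)$ for each piece $Z$. The last piece has $\|Z\|_\nu\ls\|G\|_\nu/k$, and contributes $\Ot(\tr G^\nu/k^2)$.

For $y\in\{\xi,\zeta\}$, define $\rho_y\ge0$ by $(G^\nu)_{yy}=\rho_y^{\nu-2}\|Gy\|^2$. H\"older's inequality gives $(|G|^{i+2})_{yy}\le\rho_y^i\|Gy\|^2$ for $0\le i\le\nu-2$. Since $|G|_{yy}\le1$ by \eqref{eq:lower}, it also gives $\|Gy\|^2\le\rho_y$. Expanding the power, a piece built from $y,y'$ with coefficient $\Gamma_{ij}$ satisfies
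\[
\mathcal B(4Z)=O\big(\Gamma_{ij}^2\|Gy\|^2\|Gy'\|^2\max(\rho_y,\rho_{y'})^{\nu-2}\big).
\]
For $\Gamma_{11}$ this is $\ls t_b^2(G^\nu)_{\xi\xi}$, with mean $o(\tr G^\nu/k)$, and likewise for $\Gamma_{22}$. For $\Gamma_{12}$ it is $O(\|G\zeta\|^2(G^\nu)_{\xi\xi})$ plus the mirror term. Since $\|G\zeta\|^2\le2\|Ge_b\|^2+1$, the mean is $O(\tr G^\nu/k)$, by \eqref{eq:cond} and the second half of (I6).

Initially $\tr G^\nu\le2N^{1+\eta\nu}$, and $\eta\nu\ge2$. So \eqref{eq:ville} shows that it exceeds $N^{2\eta\nu}$ with probability $O(1/N)$.

\medskip\noindent
\textbf{Condition (I7), first bound:} For a stub $v$ that stays free,
\[
f_v^{\rm new}-f_v=2(RY)_{vv}+R_{va}^2(f_b-1)+R_{vb}^2(f_a-1)+s_v,
\]
where $\Ex\sum_v|s_v|\ls N^{-0.33}$ by \eqref{eq:X0}. Also $\Ex(RY)_{vv}\ls N^{-1.2}$ by \eqref{eq:crude}, and $\Ex\sum_v(RY)_{vv}^2\ls N^{-0.66}$ by \eqref{eq:X0}. By Doob's inequality, the largest absolute partial sums of $(RY)_{vv}$, added over $v$, have mean $\ls N^{0.8}$.

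The absolute values of the two middle terms, added over $v$, have mean at most $(2/k)\sum|f_v-1|$, because $\Eh f\le2$. Let $Z$ be the maximum over time of $\sum|f_v-1|$. Then $\Ex Z\le\Ot(N^{0.8})+8\tau\,\Ex Z$, and Markov's inequality gives the bound.

\medskip\noindent
\textbf{Condition (I7), second bound:} By \eqref{eq:m} and (I7), $\|m^+\|\ls N^{-0.05}$. The matrix $W=R\diag(\delta)R$ has $\|W\|_F\ls N^{0.045}$ and $\|W\|_1\ls N^{0.545}$. So \eqref{eq:lin} gives $\Ex\tr(\Xi W)\ls1/k$. The additive terms in \eqref{eq:V} now sum to $\Ot(N^{0.0025})$, and \eqref{eq:ville} applies.

\medskip\noindent
\textbf{Condition (I7), third bound:} The following calculation is valid at every step, early or not. For any weight $w$, the increment of $\tr(wR)$ is
\[
\tr(wY)-\sum_{x\in\{a,b\}}w(x)(\delta_x+Y_{xx}).
\]
So \eqref{eq:lin} gives
\begin{equation}\label{eq:A}
\Ex A_w^{\rm new}-A_w=\frac{\sum_xm_x^+(RwR)_{xx}+\tr(DRwR)}{k(k-1)}+\Ot(r/k^2).
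\end{equation}
We have $\tr(wY_1)\ls r$ and $\rms{\tr(wY_1)}\ls r^2/k$. By \eqref{eq:Delta}, $\tr(wY_2)$ is within $\Ot(r^2/k)$ of the nonrandom number $\sum_xm_x^-(RwR)_{xx}/k$. Thus the increment of $\tr(wR)$ has standard deviation $\ls r/\sqrt k$. By \eqref{eq:freed}, the martingale part of $A_w$ is $\ls r/k$, for all $w$ and $k$.

Let $z=\max_vA_{w_v}^+$. In early steps, $\sum_x|(D\delta)_x|/k\ls N^{-0.2}N^{-0.455}$ by (I7). Combining \eqref{eq:init}, \eqref{eq:m}, \eqref{eq:A} and (I4), we get
\begin{equation}\label{eq:Aearly}
A_{w_v}(k)\le\Ot(N^{-0.64})+\sum_{j>k}\frac{2z_j}j+\sum_{j>k}\frac{\tr(DRw_vR)(j)}{j(j-1)} .
\end{equation}
Since $\tr(DRw_vR)\ls N^{-0.1}\sqrt N$ and $\sum2/j=o(1)$, it follows that $z\ls N^{-0.6}$. This completes (I7).

\subsection{The Gain from the Bias, and Condition (I5)}

In early steps, (I5) follows from $\|\delta\|^2\le N^{0.09}$. Later, a positive $A_{w_v}$ can be amplified by a factor $1/h$, and the initial bound $h^2$ is then too weak. The biased steps remove this obstacle.

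\begin{lemma}\label{lem:gain}
On the event of Lemma \ref{lem:paths}, $\tr(DRw_vR)\le-N^{0.3835}$ for every stub $v$ and every biased step.
\end{lemma}

\begin{proof}
Let $w=w_v$. Write $S=S_1+S_2$, where $S_2=S(E-J/N)$ and $E$ is extended by zeros. Let $\tilde G=(Q^{-1}-S)^{-1}$ and $\tilde W_j=Q(SQ)^j$. Since $\|\Lambda\|\ls\theta$, we have $\|\tilde G-G\|\ls\theta$. The resolvent identity gives
\[
\tilde Gw\tilde G=\sum_{i+j\le\ell}\tilde W_iw\tilde W_j+\sum_{i+j=\ell}\tilde W_iw\tilde W_jS\tilde G+\tilde GS\tilde W_\ell w\tilde G .
\]
The matrix $S_2$ has entries $\Ot(1/N)$ and absolute row sums at most $2$, while $Q$ has row sums $O(\sqrt q)$. So replacing $\tilde W$ by $W$ changes the entries of each $\tilde W_iw\tilde W_j$, and of $\tilde W_\ell$, by $\Ot(q^{\ell/2}/N)=\Ot(N^{-0.55})$. The matrices $W_j$ are entrywise nonnegative, so Part 2 of Lemma \ref{lem:paths} gives
\[
GwG=T+Z,\qquad T=\sum_{i+j\le\ell}W_iwW_j,\qquad\|Z\|_F\ls N^{0.491}.
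\]
The restriction of $GwG$ to the free stubs is $RwR$.

The matrix $D$ is the sum of $-E$ restricted to $\Theta$ and a correction of Frobenius norm $\Ot(N^{-0.2})$. The correction contributes $\Ot(N^{0.3})$ to $\tr(DRwR)$. The contribution of $Z$ on $\Theta$ is $\ls N^{-1}|\Theta|^{1/2}N^{0.491}\ls N^{0.383}$.

It remains to bound $\sum_\Theta E_{ab}T_{ab}$ from below. Take a link counted in Part 3 of Lemma \ref{lem:paths}, with marked stubs $a,a'$ and $b,b'$ at its ends. Then $(a,b)\in\Theta$ and $E_{ab}\gtrsim1/N$. Suppose $w$ is supported on the side of $a$; the other case is symmetric. Then $w(a')\ge\gamma$, and
\[
T_{ab}\ge Q_{aa'}\,w(a')\,(W_g)_{a'b}.
\]
Each link between these ends adds at least $u_r^{g+1}\gtrsim N^{-0.4}$ to $(W_g)_{a'b}$. All entries of $T$ are nonnegative, so $\sum_\Theta E_{ab}T_{ab}\gtrsim N^{1.784-1-0.4}=N^{0.384}$. This dominates the other terms.
\end{proof}

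In unbiased steps, $\tr(DRwR)\ls\|RwR\|_1/k\ls1$. So on the event of Lemma \ref{lem:paths}, inequality \eqref{eq:Aearly} gives $z\ls N^{-0.64}$ throughout the early steps. At their end it gives
\[
A_{w_v}\le\Ot(N^{-0.64})-\tfrac12\tau N^{-0.6165}<0\qquad\text{for every }v .
\]
Restart \eqref{eq:A} from this state, where $z=0$. From now on $m_x^+\le z+\Ot(\sqrt r/k)$, by \eqref{eq:m}. With (I4), the drift of $A_{w_v}$ is at most $(1+3N^{-0.002})z/(k+K)+\Ot(r/k^2)$. Hence \eqref{eq:gron} gives $z\ls r/k$.

By \eqref{eq:A}, the drift of every $A_w$ is then $\Ot(r/k^2)$ in absolute value. At the restart $A_w\ls N^{-0.455}$, by (I7). So $A_w\ls N^{-0.345}$ at all later times. This proves (I5), and with it Theorem \ref{thm:track}. \qed

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part 1]
By Lemma \ref{lem:paths} and Theorem \ref{thm:track}, with probability bounded below the process reaches $k=\lceil N^{0.36}\rceil$ with $H$ stable and $\|R\|_F^2\le3k\phi\ls N^{0.04}$. Fix these matrices $H$ and $R$. Let $X$ now be the sum of $S(\Delta)$ over all remaining steps, including the final completion. Then $\|X\|\le2$.

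We claim that $\|RXR\|=o(1)$ with probability $1-o(1)$. By \eqref{eq:Delta}, each random step satisfies
\[
\|\Ex\,RS(\Delta)R\|_F\ls\|R\|_F^2/k^2,\qquad\Ex\|RS(\Delta)R\|_F^2\ls\|R\|_F^4/k^2 .
\]
Martingale increments are orthogonal. So the sum over $k\ge N^{0.2}$ has expected squared Frobenius norm $\ls N^{0.08-0.2}$. The final completion contributes at most $2\sum f_v$, summed over the stubs still free at that time. Since the marginals of each step are uniform, this has mean $\ls N^{0.04}N^{0.2-0.36}$. The claim follows.

Thus $\|(RX)^2\|<1$, and $\det(H-sX)=\det H\det(I-sRX)\ne0$ for $0\le s\le1$. So $H-X$ is stable. It has the form $H(P)-\Lambda$, where $P$ is the final pairing. The graph of $P$ is simple and avoids $\M$, and by Lemma \ref{lem:ihara} it has $\sigma_2<\mu$.
\end{proof}

\section{Conclusions}

We have shown that a single prohibited block is, to first order, the worst obstruction to constructing a Ramanujan bigraph. In the range of Theorem \ref{thm:main}, the sufficient condition $2p\le\mu-\sigma_2$ of \cite{BSV} can be replaced by $\alpha p\le(1-\eps)\mu$. For matrix completion, this means that a Ramanujan sampling pattern of degree $d$ remains available when almost a fraction $2/\sqrt d$ of every row and column is missing, wherever those entries lie.

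The proof is a randomized procedure. It uses polynomially many arithmetic operations and succeeds with probability bounded below in terms of $\eps$. However, the constants $C_0$ and $d_0$ are very large. The theorem does not cover small degrees, degrees comparable to the size, or unbounded ratios $d_r/d_c$. The exact threshold for a fixed degree such as $d=3$ remains open.

\end{document}
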